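# When Is a Marginalized Random DAG a Multivariate Regression Chain Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate regression chain graphs (MVR CGs) are used to model systems with hidden variables. We ask how often hiding variables actually produces one. Take an Erdős–Rényi directed acyclic graph with $n$ vertices and mean degree $N$, and hide each vertex with probability $\theta$. We prove that there are two sharp thresholds $N_1(\theta)<N_2(\theta)$. The first is for the marginal ancestral graph to be an MVR CG. The second is for it to be Markov equivalent to one, which is the assumption of the learning algorithms. Below its threshold, each event has probability bounded away from 0 and 1. Above it, the probability is exponentially small in $n$. Above $N_2$, with high probability every MVR CG has linearly many wrong adjacencies or $v$-structures. We determine both thresholds. As $\theta\to0$ they are $\log(1/\theta)+o(1)$ and $\log(4/(3\theta))+o(1)$.

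## 1. Introduction

Directed acyclic graph (DAG) models are not closed under marginalization. MVR CGs (Cox and Wermuth, 1993) add bidirected edges, which can stand for hidden common causes, but they forbid partially directed cycles. They lie between DAGs and the maximal ancestral graphs (MAGs) of Richardson and Spirtes (2002), which represent the independencies of every marginalized DAG.

The PC-like algorithm (Sonntag and Peña, 2012), its order-independent versions (Javidian et al., 2019) and the decomposition-based algorithm (Javidian and Valtorta, 2018) all assume faithfulness to some MVR CG. To produce test cases, Javidian and Valtorta draw an Erdős–Rényi DAG, marginalize a fixed fraction of its vertices, and start again if the result is not an MVR CG. This procedure raises two questions. How often does a trial succeed? And how often does such a system satisfy the assumption of the algorithms? The questions differ, because a rejected graph may be Markov equivalent to an MVR CG.

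The closest earlier work concerns a single given graph. Sadeghi (2011) studies when a MAG is Markov equivalent to a regression chain graph, by removing arrowheads that belong to no $v$-structure. Fox et al. (2015) ask the converse question of which Gaussian chain graph models are hidden variable DAG models. For random graphs, Katz et al. (2019), Schmid and Sly (2022) and Jahn et al. (2025) study the sizes of Markov equivalence classes. We know of no earlier estimate of either probability above.

In this paper, we find the threshold for both questions at every hidden fraction. We first identify obstructions in the underlying DAG that persist when edges are added. This step adapts the boundary containment idea of Drton and Richardson (2008); see also Zhang and Spirtes (2005). We then use Poisson cycle counts (Erdős and Rényi, 1960), integral operators (Bollobás et al., 2007) and sprinkling (Ajtai et al., 1982). Theorems for graphs with independent edges do not apply directly, since whether a cycle is an obstruction depends on the graph around it.

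Section 2 fixes notation and Section 3 describes the obstructions. Section 4 states the main theorem, Section 5 evaluates the thresholds, and Section 6 concludes. All proofs are in Appendices A and B.

## 2. Definitions and Concepts

Let $D$ be a DAG whose vertices are labelled *observed* or *hidden*. Paths, cycles and walks may traverse edges in either direction unless they are called directed. Every vertex is its own ancestor and descendant.

A step from a parent to a child is a *down* step, and its reverse is an *up* step. A *run* is a maximal sequence of consecutive steps of one kind. A *trek* is a path without colliders. A *ridge* is a path made of an up run followed by a down run, which meet at its *peak*. A cycle with a direction of traversal is a concatenation of ridges. A path is *hidden* if all its interior vertices are hidden.

The *latent projection* $G$ is a graph on the observed vertices. It has $u\to v$ if $D$ has a hidden directed path from $u$ to $v$, and $u\leftrightarrow v$ if a hidden ridge joins them. We write $u\ast\!\!\to v$ for either edge. The sets $pa(v)$ and $ne(v)$ are the parents and the bidirected neighbors of $v$ in $G$.

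A cycle of a mixed graph is *partially directed* if it has at least one directed edge and all its directed edges point forward. A pair $u\to v$, $u\leftrightarrow v$ counts as such a cycle. An *MVR CG* is a graph with directed and bidirected edges and no partially directed cycle. A *$v$-structure* is an unshielded collider.

In the MAG $M$ of $D$, observed vertices $u,v$ are adjacent if no observed set $d$-separates them. The edge has a tail at $u$ exactly when $u$ is an ancestor of $v$. We use three standard facts.

- In both $G$ and $M$, $m$-separation coincides with $d$-separation among the observed vertices of $D$ (Richardson and Spirtes, 2002; Richardson et al., 2023).
- MVR CGs are MAGs, and Markov equivalent MAGs have the same adjacencies and $v$-structures (see Sadeghi, 2011). In particular, if $G$ is an MVR CG then $G=M$.
- Two vertices are $m$-connected given $Z$ exactly when some walk between them has all its colliders in $Z$ and all its noncolliders outside $Z$ (see Koster, 2002).

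Call $D$ *representable* if $M$ is Markov equivalent to an MVR CG. If a distribution is Markov and faithful to $D$, this says that its observed margin is Markov and faithful to an MVR CG.

## 3. Obstructions to an MVR Representation

The *core* of $D$ consists of the observed vertices and all hidden treks between distinct observed vertices. A *junction* is a vertex with at least two parents in the core. A *link* is a hidden ridge of the core whose two ends are junctions. The *bound* vertices form the smallest set that contains the ends of all links and, with each hidden member, all its children in the core. A down step from an observed vertex is a *one-way* step.

**Definition 1.** A cycle of the core, with a direction of traversal, is *open* if it has a one-way step and every up step ends at a hidden vertex. An open cycle is *locked* if each of its ridges has either a bound peak, or a junction after the peak with only hidden vertices in between.

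An open or locked cycle remains so when edges are added to $D$.

**Theorem 2.** *Let $D$ be any labelled DAG.*

*(a) $G$ is an MVR CG if and only if $D$ has no open cycle.*

*(b) If $D$ has no locked cycle, then $D$ is representable.*

*(c) Let $U$ be a vertex set closed under taking ancestors, such that every cycle of $D[U]$ has at least four ridges. Let $D_1$ be a subgraph of $D[U]$. If $D_1$ has an open cycle, then $M$ is not an MVR CG. If $D_1$ has a locked cycle, then no MVR CG has the same adjacencies and $v$-structures as $M$ on the observed vertices of $D_1$.*

**Example.** Take $v_i\leftarrow h_i\to u_i\to v_{i+1}$ for $i$ modulo 4, with only the $h_i$ hidden. The cycle is open, and $M$ is the partially directed cycle $v_i\leftrightarrow u_i\to v_{i+1}$. It is not locked, and $M$ is equivalent to the DAG $v_i\leftarrow u_i\to v_{i+1}$. Now give each $u_i$ a new observed parent. The cycle becomes locked, and no equivalent MVR CG exists.

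## 4. Thresholds for Random DAGs

Fix $N>0$ and $0<\theta<1$. From now on, $D$ has vertices $1,\dots,n$. Each edge $v\to v'$ with $v>v'$ is present with probability $N/n$, and each vertex is hidden with probability $\theta$, all independently. The *height* of $v$ is $t_v=vN/n$.

### 4.1 The Kernels

Near a vertex, $D$ resembles the following *Poisson tree*. Every vertex has new neighbors at the points of an independent unit-rate Poisson process on $[0,N]$. Edges point from the greater height to the smaller, and labels are independent. Call the root

- *fertile* if it has an observed descendant;
- *tethered* if a trek that starts from it with an up step reaches an observed vertex;
- *anchored* if it is bound once it is relabelled as observed.

For a root at height $t$, let these events have probabilities $a(t)$, $1-q(t)$ and $\beta(t)$. Lemma 9 gives formulas for them. For $s,t\in[0,N]$, put

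$$K_i(s,t)=a(t)\int_{\max(s,t)}^N\theta e^{\theta(h-s)}\,d_i(h,t)\,dh\qquad(i=0,1,2),$$

where $d_0(h,t)=e^{\theta(h-t)}$, $d_1(h,t)=e^{h-t}$ and

$$d_2(h,t)=e^{h-t}-(1-\theta)(1-\beta(h))\int_t^h q(u)\exp\Big(\theta\int_u^hq\Big)e^{u-t}\,du .$$

The kernel $K_0$ counts hidden ridges with a fertile last vertex. The kernels $K_1$ and $K_2$ count the ridges that can occur on open and on locked cycles. Write $r(K_i)$ for the spectral radius of the integral operator, and put

$$\operatorname{tr}K_i^j=\int K_i(t_1,t_2)\cdots K_i(t_j,t_1)\,dt_1\cdots dt_j,\qquad \lambda_{i,j}=\frac{\operatorname{tr}K_i^j-\operatorname{tr}K_0^j}{j}.$$

### 4.2 The Main Theorem

Let $E_1$ be the event that $M$ is an MVR CG, and $E_2$ the event that $D$ is representable.

**Theorem 3.** *For $i=1,2$ there is a unique $N_i=N_i(\theta)$ at which $r(K_i)=1$, and $0<N_1<N_2<\infty$.*

*(a) If $N<N_i$, then*

$$0<\exp\Big(-\sum_{j\ge1}\lambda_{i,j}\Big)\le\liminf_n P(E_i)\le\limsup_n P(E_i)\le\exp\Big(-\sum_{j\ge4}\lambda_{i,j}\Big)<1 .$$

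*For $i=1$, the lower bound is the limit of the probability that $G$ is an MVR CG.*

*(b) If $N=N_i$, then $P(E_i)\to0$.*

*(c) If $N>N_i$, then $P(E_i)\le e^{-cn}$ for some $c>0$ and all large $n$.*

*(d) If $N>N_2$, then for some $c>0$ and all large $n$ the following holds with probability at least $1-e^{-cn}$. For every set $W$ of at most $cn$ observed vertices, no MVR CG has the same adjacencies and $v$-structures as $M$ outside $W$.*

Each error involves at most three vertices, so (d) gives linearly many vertex-disjoint errors. For comparison, DAGs on the observed variables have no phase like (a).

**Proposition 4.** *For every $N>0$ and $0<\theta<1$, the probability that $M$ is Markov equivalent to a DAG is exponentially small in $n$.*

## 5. Evaluation of the Thresholds

**Theorem 5.** *The threshold $N_1$ is the unique solution of*

$$(1-\theta)\int_0^{N_1}\frac{e^{(1+\theta)t}}{(\theta+(1-\theta)e^t)^2}\,dt=1 .\tag{1}$$

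*As $\theta\to0$,*

$$N_1=\log\frac1\theta+o(1),\qquad N_2=\log\frac4{3\theta}+o(1).$$

*As $\theta\to1$, both thresholds equal $\frac12\log\frac2{1-\theta}+o(1)$.*

The dependence on $\theta$ is therefore not monotone. At a large fixed degree, representability has probability bounded away from 0 when very few or almost all variables are hidden. It is exponentially unlikely when half are hidden.

Javidian and Valtorta (2018) keep $p$ vertices and marginalize $kp$, which corresponds to $\theta=k/(1+k)$. Numerical integration of (1) gives the following approximate values.

| $k$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| $N_1$ | 2.68 | 2.23 | 2.01 | 1.89 | 1.80 |

Their degrees $N=3,5,8,10$ all lie above $N_1$. In our model, rejection sampling needs a bounded expected number of trials below $N_1$, and exponentially many above it. The exponential bounds also hold for a uniformly chosen hidden set of size exactly $\theta n$, since that size has probability at least $1/(n+1)$. These statements are asymptotic, whereas their experiments have $p\le50$.

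## 6. Discussion and Conclusion

Below $N_2$, MVR CGs describe a positive proportion of large random systems with hidden variables, while DAGs describe an exponentially small proportion. Above $N_2$, hidden variables alone defeat the assumption of faithfulness to an MVR CG, without any selection bias. With high probability, every procedure that returns an MVR CG is then wrong in linearly many places, however much data it has. For large $N$, a hidden fraction of about $\frac43e^{-N}$ already reaches this threshold.

Two questions remain. The bounds in Theorem 3(a) differ by the contribution of cycles with at most three ridges, and we have not determined the exact limits of $P(E_i)$. We also do not know the rate of decay at the thresholds.

## Appendix A. Proofs of Graph-Theoretic Results

For a vertex $x$ of the core, let $obs(x)=\{x\}$ if $x$ is observed. Otherwise, let $obs(x)$ be the set of observed vertices reached from $x$ by hidden directed paths in the core. This set is never empty. We use two observations.

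**(A1)** Suppose a hidden vertex has hidden directed paths to two vertices, neither of which lies on the path to the other. The parts of these paths from their last common vertex form a hidden ridge. In particular, distinct members of $obs(x)$ are joined by bidirected edges in $G$.

**(A2)** A bound vertex that is not a junction has exactly one parent in the core, and this parent is hidden and bound.

We define two kinds of moves in the core. A *1-move* is a down step, or an up step to a hidden vertex. A *2-move* is a down step, an up step to a hidden bound vertex, or a passage from one end of a link to the other. Moves remain available when edges are added to $D$.

**Lemma 6.** *$D$ has an open (respectively, locked) cycle if and only if some closed sequence of 1-moves (respectively, 2-moves) contains a one-way step.*

*Proof.* An open cycle is such a sequence of 1-moves. Conversely, follow a one-way step from $y$ to $x$ by a shortest sequence of 1-moves from $x$ to $y$. This is not a single up step, because $y$ is observed. We obtain an open cycle.

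Now take a locked cycle. The ends of its ridges are junctions. If a ridge has a bound peak, its up run consists of 2-moves. Otherwise the ridge is a link followed by down steps. This gives the required sequence.

For the converse, call a link *tight* if no interior vertex is bound. On a tight link, no interior vertex other than the peak is a junction. Every link can be traversed by 2-moves using only tight links. Indeed, if its peak is bound, single steps suffice. Otherwise take the junction nearest to the peak on each side. These two junctions are the ends of a tight link by (A2), and the remaining vertices are bound.

Among the closed sequences that contain a one-way step and use only tight links, choose one with the fewest links, and then with the fewest moves. The vertices at which its moves end, which we call stops, are distinct.

*No stop is interior to a link of the sequence.* Suppose one is, for a link from $x$ to $x'$ with peak $h$. An unbound stop can only be entered by a down step. Following unique parents backward shows that $h$ is a stop. Every 2-move other than a one-way step takes a bound vertex to a bound vertex. So the part of the sequence from $x'$ to $h$ contains a one-way step. Closing this part by down steps from $h$ to $x'$ uses fewer links, a contradiction.

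*The links have disjoint interiors.* Suppose that links from $x_1$ to $x_2$ and from $x_3$ to $x_4$ share an interior vertex. Going up from it through unique parents, we meet both peaks. The higher peak has hidden directed paths with unbound interiors to all four ends. By (A1), any two of these ends are equal or are joined by a tight link. Reconnect $x_1$ to $x_4$ and $x_3$ to $x_2$. This gives two closed sequences, each with fewer links, and one of them contains a one-way step. This is again a contradiction.

Expanding the links therefore gives an open cycle. Each of its peaks is either the peak of a link or the end of an up step to a bound vertex. So the cycle is locked. ∎

For vertices of $G$, write $u\preceq v$ if $pa(u)\subseteq pa(v)$ and $ne(u)\cup\{u\}\subseteq ne(v)\cup\{v\}$. Let $\Gamma$ be the digraph with an arc $u\Rightarrow v$ whenever $u\to v$, or $u\leftrightarrow v$ and $v\not\preceq u$.

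**Lemma 7.** *If no directed edge of $G$ lies on a directed cycle of $\Gamma$, then $D$ is representable.*

*Proof.* Order the strong components of $\Gamma$ topologically. Every directed edge of $G$ points to a strictly later component. Whenever $u\leftrightarrow v$ and $u$ is in an earlier component than $v$, replace this edge by $u\to v$. In this case $u\preceq v$, since there is no arc $v\Rightarrow u$. The resulting graph $F$ is an MVR CG. We show that it is Markov equivalent to $G$.

Fix two endpoints and a conditioning set $Z$. Call an occurrence of a collider $u$ on a walk in $G$ *slack* if one of its two edges is $u\leftrightarrow v$ with $v$ in a later component. The colliders of the corresponding walk in $F$ are the colliders that are not slack. Call a walk *admissible* if its noncolliders are outside $Z$ and its non-slack colliders are in $Z$.

A connecting walk in either graph gives an admissible walk. An admissible walk without slack colliders is connecting in both graphs. It therefore suffices to show that a shortest admissible walk has no slack collider.

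Otherwise choose a slack collider $w\ast\!\!\to u\leftrightarrow v$, where $v$ is later than $u$ and $u$ is in the earliest possible component. Then neither $w$ nor $v$ is slack because of its edge to $u$.

- If $w\ne v$, then $u\preceq v$ gives an edge $w\ast\!\!\to v$ with the same mark at $w$. Use it to bypass $u$. All other occurrences keep their status.
- If $w=v$, delete the detour and merge the two occurrences of $v$. If the merged occurrence is a noncollider, then so was one of the two, and $v\notin Z$. If it is a collider outside $Z$, then both were slack through their outer edges, so it is slack.

In both cases we obtain a shorter admissible walk, a contradiction. ∎

**Lemma 8.** *For $U$ as in Theorem 2(c), the ancestors of any set $X$ of at most three vertices of $U$ induce a forest.*

*Proof.* For each ancestor outside $X$, choose one edge to a child that is also an ancestor of $X$. This gives at most three disjoint trees, directed toward their roots, that cover the ancestors. If there is a cycle, then contracting these trees leaves a cycle, possibly a loop or two parallel edges. This lifts to a cycle that meets each tree in at most one path. Each such path contains at most one collider of the cycle. The cycle thus has at most three ridges, a contradiction. ∎

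*Proof of Theorem 2.* (a) A partially directed cycle of $G$ expands to a closed sequence of 1-moves with a one-way step.

Conversely, start such a sequence with a one-way step from $y$. At each later stop $x$, every member of $obs(x)$ is reached from $y$ by a walk in $G$ that begins with a directed edge and never goes against one. Down steps clearly preserve this property, and up steps preserve it by (A1). When we return to $y$, we obtain a partially directed cycle. Now apply Lemma 6.

(b) We first show that if $u\leftrightarrow v$ and $v\not\preceq u$, then every hidden ridge from $u$ to $v$ has a junction after its peak $h$. Otherwise each vertex after $h$ has only one parent in the core. A hidden directed path from an observed $w$ to $v$ then passes through $h$, so $w\in pa(u)$. A hidden ridge from an observed $w$ to $v$ either has its peak on the path from $h$ to $v$, or descends through $h$. So $w=u$ or $w\leftrightarrow u$, by (A1). Hence $v\preceq u$, a contradiction.

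Suppose now that $D$ is not representable. By Lemma 7, $\Gamma$ has a directed cycle that begins with a directed edge of $G$. We follow it and build a sequence of 2-moves. Directed edges give down steps, and the first step is one-way. For any other arc $u\Rightarrow v$, take a hidden ridge from $u$ to $v$, with peak $h$ and a junction $x'$ after $h$. There are three cases.

1. If $h$ is bound, traverse the ridge by single steps.
2. If there is a junction $x$ before $h$, possibly $u$, then $x$ and $x'$ are the ends of a link. Go up through bound vertices to $x$, cross the link, and go down to $v$.
3. Otherwise, by (A2), no vertex before $h$ is bound, and each has only one parent in the core. The sequence built so far must then end with the down steps from $h$ to $u$. None of these is one-way. Replace them by the down steps from $h$ to $v$.

The result is a closed sequence with a one-way step. Lemma 6 gives a locked cycle.

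(c) Let $G_1$ be the latent projection of $D_1$. Links, bound vertices and $obs$ now refer to $D_1$. We use Lemma 8, together with the fact that a non-backtracking walk in a forest is the unique path between its ends.

(i) *Every edge of $G_1$ is an edge of $M$ with the same marks.* No observed set blocks a hidden trek. Also, neither end of a ridge is an ancestor of the other, as that would give a second path between them. With (a), this proves the claim about open cycles.

(ii) *If $w\ast\!\!\to u\to v$ in $G_1$, then $w$ and $v$ are distinct and nonadjacent in $M$.* The two treks form the only path between $w$ and $v$ among the ancestors of $\{w,u,v\}$, and $\{u\}$ blocks it.

(iii) *If a link has ends $x,x'$, and $u\in obs(x)$, $v\in obs(x')$, then $u\leftrightarrow v$ in $G_1$ and both arrowheads belong to $v$-structures of $M$ within $D_1$.* Extending the link downward gives a hidden ridge from $u$ to $v$. The junction $x'$ has a second parent in the core, so a hidden trek leads from $x'$ through this parent to an observed vertex $w$. Then $w\ast\!\!\to v$ in $G_1$. The only path between $w$ and $u$ among the ancestors of $\{w,u,v\}$ has a collider at $x'$. So the empty set separates $w$ and $u$. The arrowhead at $u$ is symmetric.

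Suppose that an MVR CG $F$ agrees with $M$ as in the statement. Number its chain components so that directed edges increase the number. Call $v$ *headed* if some edge $w\ast\!\!\to v$ of $G_1$ also has an arrowhead at $v$ in $F$.

By (iii), if $x$ is bound, then the members of $obs(x)$ are headed and lie in one chain component. By (ii), if $u$ is headed and $u\to v$ in $G_1$, then $u\to v$ in $F$, and so $v$ is headed.

Take the closed sequence of 2-moves given by Lemma 6. Since $D$ is acyclic, it has a move other than a down step, and hence a bound stop. Start there. At every stop $x$, all members of $obs(x)$ are headed. The least component number in $obs(x)$ is unchanged by links and up steps. It does not decrease at a down step from a hidden vertex, and it increases at a one-way step. This is impossible on a closed sequence. ∎

## Appendix B. Proofs for the Thresholds

Constants $c,C>0$ may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$, and "whp" for "with probability tending to 1".

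### B.1 The Kernels

**Lemma 9.** *Put $b(t)=\theta+(1-\theta)e^t$. Then*

$$a(t)=\frac{(1-\theta)e^t}{b(t)},\qquad q(t)=e^t\Big/\Big(e^N-\frac\theta{1-\theta}\log\frac{b(N)}{b(t)}\Big).$$

*The function $\beta$ is obtained by solving, in order, the Volterra equations*

$$\psi=(1-q)a+\theta q\big(1-e^{-\int_0^t\psi}\big),\qquad \chi=\theta\big(1-e^{-\int_0^t\psi-\int_t^N\chi}\big),$$

$$1-\beta=e^{-\int_t^N\chi}+q\int_t^N(\chi-\theta\beta).$$

*Proof.* Properties of a neighbor of the root refer to its own subtree. The root is not fertile exactly when it is hidden and has no fertile child. So $1-a=\theta\exp(-\int_0^ta)$.

Call a parent *live* if it is fertile or tethered. The root is tethered exactly when it has a live parent. So $q=\exp(-\int_t^N[1-(1-a)q])$. Differentiating these two equations and solving gives the formulas for $a$ and $q$.

Say that a vertex has property $\Psi$ if it is fertile and tethered, or is hidden and has a child with $\Psi$. Say that it has property $\mathrm X$ if it is hidden and has a child with $\Psi$ or a parent with $\mathrm X$. The probabilities of these properties satisfy the equations for $\psi$ and $\chi$.

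The root is anchored exactly when it has a hidden anchored parent, or a parent with $\mathrm X$ and a second live parent. A hidden anchored parent has $\mathrm X$, and a parent with $\mathrm X$ is live. So the root fails to be anchored in two disjoint ways. Either no parent has $\mathrm X$, or there is exactly one live parent, which has $\mathrm X$ and is not anchored. This gives the last equation. ∎

Attach an independent Poisson tree to each vertex of a ridge. The ridge is *1-good* if its up steps end at hidden vertices and its last vertex is fertile in its tree. It is *2-good* if, in addition, one of the following holds:

- the ridge is hidden;
- its peak is anchored in its tree;
- some vertex after the peak, up to and including the first observed one, is tethered in its tree.

The monotone sequences of heights in an interval, with weight $\omega$ for each point, have total Lebesgue mass $\exp\int\omega$. Hence $K_i(s,t)$ is the mass of $i$-good ridges from height $s$ to height $t$, and $K_0(s,t)$ is the mass of those that are hidden. In $d_2$, the variable $u$ is the height of the first observed vertex after the peak. It follows that $K_0<K_2<K_1$ on $[0,N)^2$.

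**Lemma 10.** *Let $K$ be one of the three kernels and $r=r(K)$. Then $K^j(s,t)\asymp r^j(N-s)(N-t)$, uniformly in $j\ge2$. We have $r(K_0)<r(K_2)<r(K_1)$. Each radius is continuous and strictly increasing in $N$, with range $(0,\infty)$.*

*Proof.* The kernel is continuous and $K\asymp N-\max(s,t)$. Since $xy/N\le\min(x,y)$ on $[0,N]^2$, we get $K^2\asymp(N-s)(N-t)$.

Jentzsch's theorem says that for a bounded, almost everywhere positive kernel, $r$ is positive and has almost everywhere positive right and left eigenfunctions (Schaefer, 1974, Section V.6). The right eigenfunction satisfies $f=r^{-2}K^2f\asymp N-s$. Applying $K^{j-2}$ to the estimate for $K^2$ gives the first claim.

If $K'f\ge rf$, with strict inequality on a set of positive measure, then pairing with the left eigenfunction of $K'$ gives $r(K')>r$. This orders the three radii. Extending $f$ by zero, it also gives monotonicity in $N$, because the tree for $N$ embeds in the tree for any larger $N$.

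Finally, the spectral radius is continuous on compact operators. It tends to 0 as $N\to0$. It tends to infinity with $N$, since $K\ge\theta(1-\theta)(N-1)$ on $[0,1]^2$. ∎

### B.2 Counting Cycles

The expected number of directed paths with $k$ edges from or to a given vertex is at most $N^k/k!$. This has three consequences.

- For fixed $\rho$, the expected number of paths with at most $\rho$ runs from a given vertex is at most $C$. Between two given vertices it is at most $C/n$.
- The expected number of cycles with $j$ ridges is at most $C^j$. For paths made of $j$ ridges it is at most $nC^j$.
- Whp every directed path has fewer than $\log n$ edges.

The *$\rho$-ball* of $v$ is the subgraph induced by the vertices reached from $v$ by paths with at most $\rho$ runs. It has bounded expected size. The usual branching process coupling therefore applies: the $\rho$-balls of boundedly many given vertices are whp disjoint trees, and converge to the balls of independent Poisson trees.

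Let $Q$ be a path or cycle made of ridges, with vertex set $S$. The *side ball* of $v\in S$ is its 4-ball after the edges of $Q$ are removed. Call $v$ *exposed* if its side ball contains another vertex of $S$. We define $i$-good ridges of $Q$ by using the side balls as the attached trees. By convention, a ball that is not a tree passes all three tests (fertile, tethered, anchored). The tests are then monotone under adding edges.

Below, an *$i$-cycle* is an open cycle if $i=1$ and a locked cycle if $i=2$.

**(B1)** *If $Q$ is an $i$-cycle, or a path of consecutive ridges of one, then every ridge of $Q$ without exposed vertices is $i$-good.*

Indeed, the last vertex of the ridge has a directed path to an observed vertex. A junction inside the down run has a trek to an observed vertex through its second parent. From a bound peak we can go up to an end of a link and cross the link. Both ends of the link have such treks, and its far end is fertile.

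All these witnesses consist of non-backtracking walks with at most four runs, each starting with an edge outside $Q$. If the side ball is a tree that contains no other vertex of $S$, they stay inside it. This proves (B1).

From now on, let $U$ be the set of vertices that have no ancestor on a cycle with at most three ridges. It satisfies the hypothesis of Theorem 2(c). It contains every vertex whose 8-ball is a tree.

**Lemma 11.** *The numbers of $i$-cycles with $1,\dots,j$ ridges converge jointly to independent Poisson variables with means $\lambda_{i,1},\dots,\lambda_{i,j}$. Whp those with at least four ridges are also $i$-cycles of $D[U]$.*

*Proof.* First consider cycles with at most $\ell$ edges. Condition on the presence of boundedly many disjoint ones, and remove their edges. For any fixed $\rho$, the $\rho$-balls of their vertices are whp disjoint trees, and they converge to independent Poisson balls.

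In that situation, a cycle is an $i$-cycle exactly when all its ridges are $i$-good and not all of them are hidden. One direction is (B1). For the other, extend any edge of the cycle in both directions along its ridge, and then down the fertility witnesses, until observed vertices are met. This places the edge in the core. The remaining tests supply the required junctions and bound peaks.

A cycle is open in at most one direction, and it has $j$ choices of a first ridge. So the expected count tends to the part of $\lambda_{i,j}$ that comes from cycles with at most $\ell$ edges. Tuples of distinct overlapping cycles contribute $O(1/n)$ to the factorial moments, because their union has more edges than vertices. The joint factorial moments thus converge to those of independent Poisson variables.

For large $\rho$, the same conditioning shows that whp no other cycle lies in the 8-ball of a vertex of the cycle or of its witnesses. If $j\ge4$, all these vertices are therefore in $U$.

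Finally let $\ell\to\infty$. The expected number of longer cycles with $j$ ridges tends to 0, uniformly in $n$. ∎

**Lemma 12.** *If $r(K_i)<1$, then*

$$\lim_{j_0\to\infty}\ \limsup_n\ P(\text{some $i$-cycle has more than $j_0$ ridges})=0 .$$

*Proof.* Put $j^*=\lceil\log^2n\rceil$. A *candidate* is a cycle with $j$ ridges, where $j_0<j\le j^*$, or a path with $j=j^*$ ridges. An $i$-cycle with more than $j_0$ ridges contains a candidate. We may assume that all directed paths have fewer than $\log n$ edges. Let $\gamma>0$ be a constant, chosen at the end.

*Step 1: few vertices are exposed.* Suppose a candidate has at least $\gamma j$ exposed vertices. We construct paths, called ears, one at a time. Pick an exposed vertex that is not an end of an earlier ear. Follow a path that witnesses its exposure until it first meets $S$ or an earlier ear.

This yields $\lceil\gamma j/2\rceil$ edge-disjoint ears, each with at most four runs. The number of choices for the two ends of each ear is at most a power of $\log n$. So each ear contributes a factor of at most $n^{-1/2}$ to the first moment. The probability that such a candidate exists is at most

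$$\sum_{j\ge1}C^jn^{-\gamma j/4}+nC^{j^*}n^{-\gamma j^*/4}=o(1).$$

*Step 2: the tests decouple.* Fix $\varepsilon>0$. Take the fertility test to mean having an observed proper descendant, so that no test depends on the label of its root.

Attach an extra vertex at a fixed height $t$ to $D$, with independent edges of probability $N/n$. Given $D$, the probability that its 4-ball passes a test converges in probability to the value for the Poisson tree. To see this, compute the second moment by attaching two extra vertices, whose balls are asymptotically independent. Changing $t$ to $t'$ changes the probability by at most $|t-t'|+N/n$. So the convergence is uniform in $t$.

Define the *reduced ball* of $v\in S$ as its 4-ball in $D-(S\setminus\{v\})$. It equals the side ball if $v$ is not exposed. Given $D-S$, the reduced balls of the vertices of $S$ are independent of each other and of the edges of $Q$.

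Let $\mathcal A_S$ be the event that, given $D-S$, each test on each reduced ball has probability at most its tree value plus $\varepsilon$. This event depends only on $D-S$. By monotonicity and the uniform convergence above, whp all the events $\mathcal A_S$ hold simultaneously.

*Step 3: the first moment.* Fix $0<\eta<1$. For a ridge $\pi$ of $Q$, let $I_\pi$ indicate that it is $i$-good with respect to the reduced balls. Let $p_\pi$ be the corresponding probability with Poisson trees, and $|\pi|$ the number of its vertices. Goodness does not involve the first vertex of a ridge, so

$$E\Big[1_{Q\subseteq D}\,1_{\mathcal A_S}\prod_\pi(I_\pi+\eta)\Big]\le P(Q\subseteq D)\prod_\pi(p_\pi+\varepsilon|\pi|+\eta).\tag{2}$$

Sum the factor of one ridge, including the probability of its edges, over all ridges from $v$ to $v'$. For large $n$, this Riemann sum is at most

$$\frac Nn\big(K_i(t_v,t_{v'})+C(\varepsilon+\eta)\big).$$

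Since $r(K_i)<1$, some power of $K_i$ has all its row integrals below $1/2$. For small $\varepsilon,\eta$ and large $n$, the same power of the matrix above has all its row sums below $3/4$. So there is $\sigma<1$ such that (2) sums to at most $C\sigma^j$ over cycles with $j$ ridges, and to at most $Cn\sigma^j$ over paths.

By Step 1 and (B1), whp every candidate contained in an $i$-cycle has $\prod_\pi(I_\pi+\eta)\ge\eta^{\gamma j}$. Choose $\gamma$ so that $\tau=\sigma\eta^{-\gamma}<1$. By Markov's inequality, the probability in the lemma is at most

$$C\sum_{j>j_0}\tau^j+Cn\tau^{j^*}+o(1),$$

which proves the claim. ∎

### B.3 Above the Thresholds

An event holds *with overwhelming probability* if it fails with probability at most $e^{-cn}$ for all large $n$. Call a vertex *upper* if its height exceeds $N/2$, and *lower* otherwise.

**Lemma 13.** *Fix $\rho$, $\varepsilon>0$, and a property of rooted directed trees whose vertices are marked hidden or observed, and upper or lower. Suppose the $\rho$-ball of the Poisson tree with uniform root height has the property with probability $\alpha$. Then, with overwhelming probability, at least $(\alpha-\varepsilon)n$ vertices have a $\rho$-ball that is a tree with this property.*

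*Proof.* Count only the balls with at most $k$ vertices, all of degree at most $k$ in $D$. For large fixed $k$ and large $n$, the expected count is at least $(\alpha-\varepsilon/2)n$. Changing one edge or one label changes the count by at most a constant $C=C(k)$.

A function $f$ of independent 0–1 variables with means $p_e$ and this Lipschitz property satisfies

$$P(f\le Ef-x)\le\exp\Big(-\frac{x^2}{2C^2\sum p_e+2Cx/3}\Big)$$

(see Warnke, 2016). Here $\sum p_e=O(n)$, and we take $x=\varepsilon n/2$. ∎

**Lemma 14.** *If $r(K_i)>1$, there is $\varepsilon>0$ such that, with overwhelming probability, $D$ has an $i$-cycle after the deletion of any $\varepsilon n$ edges.*

*Proof.* Choose $N'<N$ at which $r=r(K_i)$ still exceeds 1. We may assume that $D$ contains independent edge sets $D'$ and $D''$ with parameters $N'$ and $N-N'$. Steps 1–3 concern $D'$ and its Poisson tree. Fix a large $\ell$ and put $R=r^\ell$. The constants in Steps 1 and 2 do not depend on $\ell$.

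*Step 1: routes.* A *route* from $z$ to $y$ in the tree is a path with three properties:

- it begins with a down step between two observed vertices;
- it continues with $\ell$ ridges that are $i$-good with respect to the subtrees off the path;
- its end $y$ is observed and has an observed parent off the path.

A route lies in the core, and the ends of its ridges are junctions. As in Lemma 6, it gives a sequence of $i$-moves from $z$ to $y$.

By Lemma 10, the intensity of routes from height $s$ to height $t$ is at most $CR$. It is at least $cR$ if $s,t\in[N'/4,3N'/4]$.

Consider pairs of routes with a common start, or with a common end, where one prescribed endpoint is the root. The two routes coincide up to some vertex $x$ and are otherwise disjoint. Drop the conditions at their endpoints and on the ridges containing $x$, of which there are at most four. The remaining tests concern disjoint subtrees.

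The row and column integrals of $K_i^j$ are at most $Cr^j$. So the pairs that share $k$ of the remaining ridges contribute at most $Cr^kr^{2(\ell-k)}$. Summing over $k$, the expected number of pairs is at most $CR^2$.

*Step 2: roots with many routes.* For the root $x$, let $Y(x)$ be the set of upper ends of routes from $x$. Let $Z(x)$ be the set of lower starts of routes to $x$. Suppose $x$ is observed and has height in $[N'/4,3N'/4]$. Then the sizes of both sets have mean at least $cR$ and second moment at most $CR^2$.

The set $Y(x)$ depends only on the subtrees of the children of $x$, and $Z(x)$ only on those of its parents. By independence and the Paley–Zygmund inequality, both sizes are at least $cR$ with probability at least $c$.

Remove from $Y(x)$ every vertex that ends more than $R/\delta$ routes. Remove from $Z(x)$ every vertex that starts more than $R/\delta$ routes. By Step 1, the expected number of removed vertices is at most $C\delta R$. Hence there is $\delta>0$, independent of $\ell$, such that for a uniform root height both remaining sets have size at least $\delta R$ with probability at least $2\delta$.

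*Step 3: disjoint pairs of sets.* The last event is determined by a $\rho$-ball with $\rho=\rho(\ell)$. By Lemma 13, with overwhelming probability $D'$ has at least $\delta n$ such vertices $x$. Each vertex belongs to at most $R/\delta$ of their sets $Y(x)$ and $Z(x)$.

Put $m=\lceil\delta R/2\rceil$. While some such $x$ has $m$ unused vertices in each of its two sets, select them and mark them as used. When this process stops, every such $x$ has at least $\delta R/3$ used vertices in its sets. So at least $\delta^3n/3$ vertices are used.

We obtain disjoint sets $Z_1,Y_1,\dots,Z_k,Y_k$ of size $m$, with $\delta^3n/6\le km\le n$. For each $j$, sequences of $i$-moves lead from every vertex of $Z_j$ to every vertex of $Y_j$.

*Step 4: sprinkling.* Draw an arc from $j$ to $j'$ if $D''$ has an edge from $Y_j$ to $Z_{j'}$. Such an edge is a one-way step. By Lemma 6, a directed cycle of these arcs gives an $i$-cycle of $D$.

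If there is no directed cycle, the indices split into two parts of size at least $k/3$, with no arc from the second part to the first. The probability of this is at most

$$2^k\exp\Big(-\frac{N-N'}n\Big(\frac{km}3\Big)^2\Big)\le\exp\Big(\frac nm-\frac{(N-N')\delta^6}{324}\,n\Big).$$

For large fixed $\ell$, this is exponentially small. So $D$ has an $i$-cycle with overwhelming probability whenever $r(K_i)>1$.

*Step 5: deletions.* Keep each edge of $D$ with probability $N'/N$. By Step 4, applied with $N'$ in place of $N$, the resulting graph lacks an $i$-cycle with probability at most $e^{-cn}$.

Suppose that deleting some $\varepsilon n$ edges of $D$ destroys all $i$-cycles. The thinning removes all these edges with probability at least $(1-N'/N)^{\varepsilon n}$. Such a set of edges therefore exists with probability at most $e^{-cn}(1-N'/N)^{-\varepsilon n}$. Take $\varepsilon$ small. ∎

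### B.4 Proofs of the Main Results

*Proof of Theorem 3.* Lemma 10 gives the existence, uniqueness and order of the thresholds.

(a) By Lemma 10, $\sum_j\lambda_{i,j}$ converges, and each term is positive. By Lemmas 11 and 12, the probability that there is no $i$-cycle tends to $\exp(-\sum_j\lambda_{i,j})$. Theorem 2(a,b) now gives the lower bounds and the limit for $G$. Lemma 11 and Theorem 2(c) give, for every $N$ and $j_0$,

$$\limsup_n P(E_i)\le\exp\Big(-\sum_{j=4}^{j_0}\lambda_{i,j}\Big).\tag{3}$$

(b) At $N=N_i$, Lemma 10 gives $\operatorname{tr}K_i^j\ge c$ and $\operatorname{tr}K_0^j\to0$. So the sum in (3) diverges as $j_0\to\infty$.

(c, d) Take $\varepsilon$ from Lemma 14. A given set of at most $2\varepsilon'n$ vertices meets more than $\varepsilon n$ edges with probability at most $(2e\varepsilon'N/\varepsilon)^{\varepsilon n}$. For small $\varepsilon'$, a union bound shows that with overwhelming probability no such set does. By Lemma 13, with overwhelming probability at most $\varepsilon'n$ vertices lie outside $U$.

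On these events, $D[U\setminus W]$ has an $i$-cycle whenever $|W|\le\varepsilon'n$. Now apply Theorem 2(c). ∎

*Proof of Proposition 4.* By Lemma 13, with overwhelming probability $D$ has a connected component $x\to u\leftarrow h\to v\leftarrow y$ in which only $h$ is hidden. Its two $v$-structures in $M$ force arrowheads at both ends of the edge between $u$ and $v$. ∎

*Proof of Theorem 5.* At $N=N_1$, take $f=K_1f$ with $f(0)=1$. Put $g(h)=\int_0^he^{h-t}a(t)f(t)\,dt$. Then

$$f'=-\theta(f+g),\qquad g'=g+af,\qquad g(0)=0,\qquad f(N)=0 .$$

Eliminating $g$ and using $1-a=\theta/b$ gives

$$f''-(1-\theta)f'-\frac{\theta^2}bf=0,\qquad f'(0)=-\theta .$$

One solution of this differential equation is $e^{-\theta t}b(t)$. Reduction of order gives

$$f(t)=e^{-\theta t}b(t)\Big(1-(1-\theta)\int_0^t\frac{e^{(1+\theta)s}}{b(s)^2}\,ds\Big).$$

So $f(N)=0$ is equation (1). Its left side is strictly increasing, so the solution is unique.

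For the asymptotics, recall that the spectral radius of a nonnegative kernel lies between its least and greatest row integrals. The same holds for column integrals. Restricting the kernel to $[0,N/2]^2$ does not increase its radius.

Let $\theta\to0$ with $N=\log(\kappa/\theta)$ and $\kappa$ fixed. Then $\theta N\to0$. Uniformly, we have $a\to1$, $\beta\le\theta N$ and $q(u)=(1+o(1))e^{u-N}$. Hence

$$K_1(s,t)=(1+o(1))\,\theta e^{-t}\big(e^N-e^{\max(s,t)}\big),$$

$$(K_1-K_2)(s,t)=(1+o(1))\,\theta e^{-t}\int_{\max(s,t)}^N\int_t^he^{2u-N}\,du\,dh .$$

On $[0,N/2]^2$ these equal $(\kappa+o(1))e^{-t}$ and $(\kappa/4+o(1))e^{-t}$. Both $K_1$ and $K_2$ are nonincreasing in $s$, and the range $t>N/2$ contributes $o(1)$ to their row integrals. So $r(K_1)\to\kappa$ and $r(K_2)\to3\kappa/4$.

Now let $\theta\to1$ with $N=\frac12\log(\kappa/(1-\theta))$. Then $a(t)=(1+o(1))(1-\theta)e^t$ uniformly. Both $K_0$ and $K_1$, and hence also $K_2$, equal

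$$(1+o(1))\,\frac{1-\theta}2\,e^{-s}\big(e^{2N}-e^{2\max(s,t)}\big).$$

Column integrals show that all three radii tend to $\kappa/2$. In both limits, the claims follow from monotonicity in $N$. ∎
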